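# Sample maximal skewness for scale mixtures of skew-normal vectors: exact risk and loss of the shape direction

Claude

*Autonomous unpublished manuscript*

## Abstract

The most skewed projection of a scale mixture of skew-normal (SMSN) vectors lies along the shape vector. We ask how well its sample version works. The question comes from a published simulation for skew-t data in which the mean squared error of the maximal skewness increases with the sample size. We prove that this is a property of the estimator. If the mixing variable has tail index $3<\nu<12$, the error is asymptotic to $V/n+K_p\,n^{3-\nu/2}$, with explicit constants, for every dimension sequence $p=o(n^{1-2/\nu})$. It therefore diverges for $\nu<6$, although in fixed dimension the estimator is strongly consistent. We also show that in growing dimension the estimated direction leaves the shape vector by a jump when the largest observation crosses an explicit level. After the jump it keeps an explicit correlation with the true projection. Necessary and sufficient conditions on $p$ for consistency of the index follow, both in probability and in mean square.

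**Keywords:** Scale mixtures of skew-normal distributions. Maximal skewness. Projection pursuit. Heavy tails. Mean squared error.

## 1. Introduction

A $p$-dimensional skew-normal (SN) vector, written $SN_p(\xi,\Omega,\alpha)$, has density
$$2\phi_p(x-\xi;\Omega)\,\Phi\big(\alpha'\omega^{-1}(x-\xi)\big),$$
where $\omega$ is the diagonal matrix that makes $\bar\Omega=\omega^{-1}\Omega\omega^{-1}$ a correlation matrix (Azzalini and Capitanio, 1999). Multiplication by an independent positive scalar gives the SMSN family of Branco and Dey (2001), which includes the skew-t and skew-slash laws.

The largest squared skewness of a projection is the index of Malkovich and Afifi (1973). Loperfido (2010) showed that for SN vectors it is attained along $\eta=\omega^{-1}\alpha$. Arevalillo and Navarro (2015, 2018) extended this to skew-t vectors, and to SMSN vectors under a moment inequality. The simulation in their 2018 paper contains a surprise on which they do not comment. For skew-t data with $\nu=4$ and $p=18$, the mean squared error of the estimated index is about 45 at $n=20$, 960 at $n=100$ and 7934 at $n=500$. Can more data really make this estimator worse? And when can the estimated index and direction be trusted?

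Earlier work does not answer these questions. Baringhaus and Henze (1991) found limit laws under elliptical symmetry in fixed dimension. Radojičić, Nordhausen and Virta (2021) proved consistency of the skewness direction for two-group normal mixtures when $p=o(n^{1/3})$. For Gaussian data, the error of the third moment tensor has order $\sqrt{p/n}+p^{3/2}/n$ (Al-Ghattas, Chen and Sanz-Alonso, 2025; see also Guédon and Rudelson, 2007).

The idea that a single observation can dominate a moment index is also not new. It underlies the "spikes" of independent component analysis (Särelä and Vigário, 2003). Albrecher and Teugels (2007) obtained exact moment asymptotics for a heavy-tailed univariate ratio, $\sum X_i^2/(\sum X_i)^2$, which is the closest precedent for Theorem 1 below. To our knowledge, the exact risk of the maximized index and the transition described in Theorem 2 are new.

Section 2 fixes the model. Section 3 contains the results, their proofs and examples. Section 4 compares the theory with the published simulation, and Section 5 concludes.

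## 2. Scale mixtures of skew-normal distributions

**Definition 1.** Let $Z\sim SN_p(0,\bar\Omega,\alpha)$ and let $S>0$ be independent of $Z$. Then $X=\xi+\omega SZ$ is an SMSN vector with mixing variable $S$.

Write $m_k=ES^k$. We assume $m_3<\infty$ and $\alpha\ne0$, and we rescale $S$ so that $m_2=1$. Put
$$\alpha_*^2=\alpha'\bar\Omega\alpha,\qquad \delta=\frac{\alpha_*}{\sqrt{1+\alpha_*^2}},\qquad \mu=m_1\delta\sqrt{2/\pi},\qquad \sigma^2=1-\mu^2 .$$
By the canonical form of Capitanio (2012), an invertible affine map takes $X$ to
$$Y=(T,\,SG),\qquad T=(SZ_0-\mu)/\sigma .\tag{1}$$
Here $S$, $Z_0\sim SN_1(0,1,\alpha_*)$ and $G\sim N_{p-1}(0,I)$ are independent, and $Z_0^2\sim\chi_1^2$. The vector $Y$ has mean zero and identity covariance, and $T$ is the standardized version of $\eta'X$.

The dimension may depend on $n$, with $2\le p<n$. The law of $S$ and the number $\delta$ stay fixed, and constants $C$ do not depend on $n$ or $p$. We say that $S$ has *tail index* $\nu>3$ if
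$$P(S>s)\sim c_0s^{-\nu}\quad(s\to\infty),\qquad c_0>0.\tag{2}$$

## 3. Sample skewness maximization

The problem is affine invariant, so we work with independent copies $Y_i=(T_i,S_iG_i)$, $i\le n$, of (1). For a unit vector $u$, let $\hat\mu_k(u)=n^{-1}\sum_i(u'Y_i)^k$. The sample skewness of the projection is
$$b_n(u)=\frac{\hat\mu_3-3\hat\mu_1\hat\mu_2+2\hat\mu_1^3}{(\hat\mu_2-\hat\mu_1^2)^{3/2}} .\tag{3}$$
Let $\hat u$ be a maximizer, and set $\hat\beta=b_n(\hat u)$ and $\hat\gamma=\hat\beta^2$. Define $\hat\theta\in[0,\pi]$ by $\cos\hat\theta=\hat u_1$. Thus $\cos\hat\theta$ is the model correlation between the fitted projection and $\eta'X$.

If $w$ is the vector of centred projections, scaled to unit length, then $b_n(u)=\sqrt n\sum_i w_i^3$. In particular $\hat\gamma\le n$.

The population quantities we need are
$$\beta=ET^3,\qquad \gamma=\beta^2,\qquad \kappa=E(TS^2)/\beta .$$
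We also write $S_*=\max_iS_i$, $W_i=1+S_i$, $W_*=1+S_*$, and
$$\Delta_k=\sup_{|u|=1}\big|\hat\mu_k(u)-E(u'Y)^k\big|,\qquad \Delta=\Delta_1+\Delta_2+\Delta_3 .$$

### 3.1 Main contribution

We begin with three auxiliary lemmas. The first is an elementary quantitative form of the population result cited above. It requires no moment inequality.

**Lemma 1.** *We have $\beta>0$ and $0\le\kappa<1/2$, with $\kappa=0$ only when $S\equiv1$. There is $a_0>0$ such that, for every unit vector $u$,*
$$E(u'Y)^3=f(u_1)\le\beta-a_0|u-e_1|^2,\qquad f(c)=\beta\{c^3+3\kappa c(1-c^2)\}.$$

**Proof.** From $EZ_0=\delta\sqrt{2/\pi}$ and $EZ_0^3=(3\delta-\delta^3)\sqrt{2/\pi}$ we get
$$E(TS^2)=\sqrt{\tfrac2\pi}\,\frac{\delta(m_3-m_1)}{\sigma},$$
$$\beta-2E(TS^2)=\sqrt{\tfrac2\pi}\,\frac{\delta}{\sigma^3}\Big\{(1-\delta^2)(m_3-m_1)+\delta^2m_1\big(\tfrac4\pi m_1m_3-1\big)\Big\}.$$
Now $m_1\le1\le m_3$, with equality only if $S\equiv 1$, and $m_1m_3\ge m_2^2=1$. This proves the first assertion.

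Expanding the cube gives $f$, and $\beta-f(c)=\beta(1-c)\{1-(3\kappa-1)c(1+c)\}$. On $[-1,1]$ we have $(3\kappa-1)c(1+c)\le\max\{1/4,\,6\kappa-2\}<1$. Finally, $1-u_1=|u-e_1|^2/2$. ∎

So $\gamma$ is the population index. For fixed $p$ we have $\Delta\to0$ almost surely, and hence $\hat\gamma\to\gamma$ and $\hat\theta\to0$ almost surely.

**Lemma 2.** *Let $\mathcal G=\{\Delta_1+\Delta_2\le1/4\}$ and*
$$L_n=\frac{2\beta}n\sum_i\Big\{T_i^3-\beta-3T_i-\tfrac32\beta(T_i^2-1)\Big\}.$$
*Then $|L_n|\le C\Delta$, and on $\mathcal G$ we have $|\hat\gamma-\gamma-L_n|\le C\Delta^2$.*

**Proof.** On $\mathcal G$, expression (3) is smooth in $(\hat\mu_1,\hat\mu_2)$ and affine in $\hat\mu_3$. Expansion at $(0,1,f(u_1))$ gives, uniformly in $u$,
$$b_n=f+\Lambda+O\big(\Delta(\Delta_1+\Delta_2)\big),\qquad \Lambda=(\hat\mu_3-f)-3\hat\mu_1-\tfrac32f\,(\hat\mu_2-1).$$
In particular $|\hat\beta-\beta|\le C\Delta$.

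By polarization, a homogeneous polynomial of degree at most three is Lipschitz on the sphere, with constant at most $C$ times its supremum. So $\Lambda$ is $C\Delta$-Lipschitz, and Lemma 1 yields
$$0\le\max_u(f+\Lambda)-\beta-\Lambda(e_1)\le\sup_{s\ge0}(C\Delta s-a_0s^2)\le C'\Delta^2 .$$
Now use $\hat\gamma-\gamma=2\beta(\hat\beta-\beta)+(\hat\beta-\beta)^2$ and $L_n=2\beta\Lambda(e_1)$. ∎

**Lemma 3.** *Let $k\in\{1,2,3\}$ and $r\ge2$.*

*(a) Let $U_i\in\mathbb R^p$ be independent vectors whose unit projections have sub-Gaussian norm at most $C$. For $w\in\mathbb R^n$,*
$$\Big\|\sup_{|u|=1}\Big|\sum_iw_i\{(u'U_i)^k-E(u'U_i)^k\}\Big|\Big\|_{L^r}\le C_r\big(\sqrt p\,|w|_2+p^{k/2}|w|_\infty\big).$$

*(b) Conditionally on $S_1,\dots,S_n$, the $L^r$ norm of $\Delta_k$ is at most*
$$C_r\Big\{\frac{(p\sum_iW_i^{2k})^{1/2}+p^{k/2}W_*^k}{n}+\sum_{j\le k}\Big|\frac1n\sum_iS_i^j-m_j\Big|\Big\}.$$

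*(c) For $t\ge1$, put $\tau_j=E[(1+S)^j;S\le t]$. Then*
$$E[\Delta_k^r;S_*\le t]\le C_r\big\{(p\,\tau_{2k}/n)^{r/2}+p^{kr/2}n^{1-r}\tau_{kr}+E[S^k;S>t]^r\big\}.$$

**Proof.** (a) For independent centred variables $\zeta_i$ with bounded $\psi_{2/k}$ Orlicz norms,
$$P\Big(\Big|\sum_i w_i\zeta_i\Big|>C\big(\sqrt s\,|w|_2+s^{k/2}|w|_\infty\big)\Big)\le2e^{-s},\qquad s\ge0 .$$
For $k=1,2$ these are the inequalities of Hoeffding and Bernstein. For $k=3$ this is Theorem 3.1 of Kuchibhotla and Chakrabortty (2022). By the Lipschitz property used in Lemma 2, the supremum is at most twice the maximum over a net of size $C^p$. Take a union bound and integrate the tail.

(b) Given $S_i$, the vector $U_i=Y_i/W_i$ satisfies the assumption of (a). Apply (a) with $w_i=W_i^k$. The remaining term arises because $E[(u'Y_i)^k\mid S_i]$ is a polynomial in $S_i$ of degree at most $k$ with bounded coefficients.

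(c) On $\{S_*\le t\}$, replace $S_i$ and $W_i$ in (b) by their products with $1\{S_i\le t\}$. Apply Rosenthal's inequality to the sums, and bound $W_*^{kr}$ by $\sum_iW_i^{kr}$. The last term in (c) is the bias caused by truncation. ∎

To state the risk formula, let $Q_p=\chi_1^2/\sigma^2+\chi^2_{p-1}$, with independent summands, and put
$$K_p=\frac{c_0\,\Gamma(6-\nu/2)\,\Gamma(1+\nu/2)}{120}\,E\,Q_p^{\nu/2}.$$
Note that $K_p$ has order $p^{\nu/2}$. Let $V=4\beta^2\operatorname{Var}(T^3-3T-\tfrac32\beta T^2)$ if $\nu>6$, in which case $0<V<\infty$. Let $V=0$ otherwise.

**Theorem 1.** *Suppose that $S$ has tail index $3<\nu<12$ and that $p=o(n^{1-2/\nu})$. Then*
$$E(\hat\gamma-\gamma)^2\sim\frac Vn+K_p\,n^{3-\nu/2}.\tag{4}$$

**Proof.** Put $x=p/n$, $q_n=nx^{\nu/2}$ and $\rho_n=n^2q_n$. The assumption on $p$ says that $q_n\to0$. The right side of (4) has order $\rho_n+1/n$. Passing to subsequences, we may assume that $p$ is constant or tends to infinity.

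Fix $0<\varepsilon<1$, and let $t=(\varepsilon/x)^{1/2}$ and $\mathcal E=\{S_*\le t\}$. Then
$$nP(S>t)\sim c_0\varepsilon^{-\nu/2}q_n\to0 .$$
Below, $C$ does not depend on $\varepsilon$. We write $o_\varepsilon(1)$ for a quantity whose absolute value has an upper limit in $n$ that tends to zero with $\varepsilon$. By (2), $\tau_j$ is at most $C$, $C\log t$ or $Ct^{j-\nu}$, according as $j<\nu$, $j=\nu$ or $j>\nu$.

*Step 1: samples without a large observation.* Apply Lemma 3(c) with $k\le2$ and $r=2\nu$. Since $\tau_4\le Ct$,
$$E[(\Delta_1+\Delta_2)^{2\nu};\mathcal E]\le C\{x^{\nu/2}+\varepsilon^{3\nu/2}q_n+(x/\varepsilon)^{\nu}\}=o_\varepsilon(1)\,q_n .\tag{5}$$
This holds for every $\nu>3$. It shows that $\Delta_1+\Delta_2\to0$ in probability and that $n^2P(\mathcal E\setminus\mathcal G)=o_\varepsilon(1)\rho_n$.

With $r=4$, Lemma 3(c) gives
$$E[\Delta^4;\mathcal E]\le C\{(x\tau_6)^2+n^3x^6\tau_{12}+t^{12-4\nu}\}.\tag{6}$$
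The middle term is at most $C\varepsilon^{6-\nu/2}\rho_n$.

Since $1/n\le x\le1$, we have $x^a\log^2n=o(\rho_n)$ whenever $a>\nu/2-3$. This disposes of the last term, for which $a=2\nu-6$. It also disposes of the first term when $\nu\le6$, for which $a=\nu-4$.

When $\nu>6$, the first term is $O(x^2)$. If $x\le n^{-2/3}$, then $x^2\le n^{-4/3}$. Otherwise $\rho_n\ge n^3x^6\ge n^{1/3}x^2$. In all cases, therefore,
$$E[\Delta^4;\mathcal E]=o_\varepsilon(1)(\rho_n+1/n).$$
Lemma 2 and the bound $\hat\gamma\le n$ now give
$$E\big((\hat\gamma-\gamma)1_{\mathcal E}-L_n1_{\mathcal E\cap\mathcal G}\big)^2=o_\varepsilon(1)(\rho_n+1/n).$$

If $\nu>6$, then $EL_n^2=V/n$, and the central limit theorem shows that $nL_n^2$ is uniformly integrable. Since $P(\mathcal E\cap\mathcal G)\to1$, we get $E[L_n^2;\mathcal E\cap\mathcal G]\sim V/n$. If $\nu\le6$, then $\rho_n\ge1$ and
$$E[L_n^2;\mathcal E]\le C\,E[\Delta^4;\mathcal E]^{1/2}=o_\varepsilon(1)\rho_n .$$
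In both cases,
$$E[(\hat\gamma-\gamma)^2;\mathcal E]=V/n+o_\varepsilon(1)(\rho_n+1/n).\tag{7}$$

*Step 2: samples with a large observation.* Two exceedances of $t$ have probability $O(q_n^2)$. By Bonferroni's inequality and $\hat\gamma\le n$,
$$E[(\hat\gamma-\gamma)^2;\mathcal E^c]=nP(S>t)\,E[(\hat\gamma-\gamma)^2\mid S_1>t]+o(\rho_n).\tag{8}$$

Let $N=\sum_i(Y_i-\bar Y)(Y_i-\bar Y)'$ and $h_i=(Y_i-\bar Y)'N^{-1}(Y_i-\bar Y)$. In the representation $b_n(u)=\sqrt n\sum w_i^3$, the Cauchy–Schwarz inequality gives $|w_i|\le\sqrt{h_i}$. Moreover $w_1=\sqrt{h_1}$ when $u$ points along $N^{-1}(Y_1-\bar Y)$. As $\sum w_i^2=1$, it follows that
$$\big|\hat\beta/\sqrt n-h_1^{3/2}\big|\le\max_{i\ge2}\sqrt{h_i}.\tag{9}$$

Condition on $S_1>t$ and put $z=Y_1/\sqrt n$. Then $S_1/t$ converges in law to a variable $\Pi$ with $P(\Pi>y)=y^{-\nu}$ for $y\ge1$. Also $|Y_1|=S_1Q_p^{1/2}+O(1)$, with $Q_p$ independent of $S_1$. Hence $|z|^2$ converges in law to
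$$\zeta=\varepsilon\Pi^2Q,$$
where $Q=Q_p/p$ if $p$ is constant and $Q=1$ if $p\to\infty$.

The other $n-1$ observations are unaffected by the conditioning. By (5), their mean tends to zero and their second moment matrix to $I$ in operator norm, in probability. Also $\max_{i\ge2}|Y_i|=o_P(\sqrt n)$, because $P(SQ_p^{1/2}>y)\le C(p/y^2)^{\nu/2}$ and $q_n\to0$. Thus $N/n=I+zz'+o_P(1)$, and
$$h_1=\frac{|z|^2}{1+|z|^2}+o_P(1),\qquad\max_{i\ge2}h_i=o_P(1).$$

By (9), $\hat\gamma/n$ converges in law to $\{\zeta/(1+\zeta)\}^3$. Bounded convergence in (8) gives
$$\frac{E[(\hat\gamma-\gamma)^2;\mathcal E^c]}{\rho_n}\to c_0\varepsilon^{-\nu/2}E\Big(\frac\zeta{1+\zeta}\Big)^6=\frac{c_0\nu}2\,E\Big[Q^{\nu/2}\int_{\varepsilon Q}^\infty\frac{y^{5-\nu/2}}{(1+y)^6}\,dy\Big].$$
As $\varepsilon\downarrow0$, the integral increases to the beta function $B(6-\nu/2,\nu/2)$. Since $E(Q_p/p)^{\nu/2}\to EQ^{\nu/2}$, adding (7) and letting $\varepsilon\downarrow0$ proves (4). ∎

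For fixed $p$, the risk therefore diverges if $\nu<6$ and has the positive limit $K_p$ if $\nu=6$. It decreases more slowly than $1/n$ if $6<\nu<8$. For fixed $p$ and $\nu\ge12$, the right side of (6) and $\rho_n$ are $O(n^{-2})$, and the argument of Step 1 gives a risk asymptotic to $V/n$.

The exponent $1-2/\nu$ cannot be raised. Beyond it, the right side of (4) exceeds the trivial bound $n^2$.

We turn to the direction, for an arbitrary mixing variable with $m_3<\infty$. Define
$$R_n=\frac{p^{3/2}S_*^3}{n},\qquad r_*=\beta(1+\kappa)\sqrt{1-2\kappa}.$$
Let $\theta(r)=0$ for $r\le r_*$. For $r>r_*$, define $\theta(r)\in(0,\pi/2]$ by
$$\cot\theta(r)=\frac{2\kappa\beta}{r+\sqrt{r^2-4\kappa(1-2\kappa)\beta^2}} .\tag{10}$$
Finally, put $\Psi(r)=f(\cos\theta(r))+r\sin^3\theta(r)$.

**Theorem 2.** *Suppose that $p\to\infty$ and $R_n=O_P(1)$. Then $\hat\beta=\Psi(R_n)+o_P(1)$, and for every $\varepsilon>0$,*
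$$P\big(|\hat\theta-\theta(R_n)|>\varepsilon,\ |R_n-r_*|>\varepsilon\big)\to0 .$$
*The function $\Psi$ equals $\beta$ on $[0,r_*]$ and is strictly increasing afterwards. At $r_*$, the correlation $\cos\theta(r)$ jumps from $1$ to $\kappa/(1-\kappa)$.*

**Proof.** *Step 1: reduction to one cubic form.* We have $W_*^3=O_P(np^{-3/2})$ and $\sum W_i^3=O_P(n)$. Hence
$$\sum_iW_i^6=O_P(n^2p^{-3/2}),\qquad\sum_iW_i^{12}=O_P(n^4p^{-9/2}).\tag{11}$$
Lemma 3(b) gives $\Delta_1+\Delta_2=o_P(1)$ and $\Delta_3=O_P(1)$. So $b_n=\hat\mu_3+o_P(1)$, uniformly in $u$.

Write $u=(\cos\theta,\,v\sin\theta)$, with $|v|=1$ and $\theta\in[0,\pi]$, and expand the cube. The mixed terms are multiples of
$$\frac1n\sum_i w_i(v'G_i)^k,\qquad w_i=T_i^{3-k}S_i^k,\quad k=1,2 .$$
Since $E[w_i^2\mid S_i]\le CW_i^6$ and $E[w_i^4\mid S_i]\le CW_i^{12}$, (11) gives $|w|_2=O_P(np^{-3/4})$ and $|w|_\infty=O_P(np^{-9/8})$.

Apply Lemma 3(a) conditionally on the pairs $(S_i,T_i)$. Uniformly in $v$, each mixed term is within $O_P(p^{-1/8})$ of its conditional mean. By the law of large numbers, uniformly in $u$,
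$$b_n(u)=f(\cos\theta)+H(v)\sin^3\theta+o_P(1),\qquad H(v)=\frac1n\sum_iS_i^3(v'G_i)^3 .\tag{12}$$

*Step 2: $\max_vH(v)=R_n+o_P(1)$.* Condition on the $S_i$. For the lower bound, take $v=G_j/|G_j|$, where $S_j=S_*$. The $j$th term of $H(v)$ is $R_n(1+o_P(1))$. The others sum to a centred variable whose conditional variance is $O_P(p^{-3/2})$, by (11).

For the upper bound, fix $\ell>1$ and let $\varphi(y)=\operatorname{sgn}(y)\min(|y|,\ell^2)^3$. Then
$$y^3\le\varphi(y)+(1-1/\ell)^{-3}(|y|-\ell)_+^3 .$$
The function $\varphi$ is odd and $3\ell^4$-Lipschitz. We may therefore insert random signs and use the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12). This gives
$$E\Big[\max_v\frac1n\sum_iS_i^3\varphi(v'G_i)\,\Big|\,S_1,\dots,S_n\Big]\le\frac{C\ell^4}n\Big(p\sum_iS_i^6\Big)^{1/2}=O_P(p^{-1/4}).$$
The maximum is nonnegative, so it is $o_P(1)$.

For the remaining part we use a penalized form of the Chevet–Gordon comparison (Gordon, 1985). By duality,
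$$F:=\max_v\Big\{\sum_iS_i^3(|v'G_i|-\ell)_+^3\Big\}^{1/3}=\max_{v,a}\sum_i(a_i\,v'G_i-\ell|a_i|),$$
where $a$ ranges over $\sum|a_i/S_i|^{3/2}\le1$. All such vectors satisfy $|a|\le S_*$.

Compare this process with $\sum_i(a_ig_i-\ell|a_i|)+S_*v'g_0$, where $g_0\in\mathbb R^{p-1}$ and $g_1,\dots,g_n\in\mathbb R$ are independent standard normal. The two processes have the same means. The increments of the second have larger variances, because
$$\sum_i|a_iv-\tilde a_i\tilde v|^2=|a-\tilde a|^2+(a'\tilde a)|v-\tilde v|^2\le|a-\tilde a|^2+S_*^2|v-\tilde v|^2 .$$
The Sudakov–Fernique inequality for equal means (Adler and Taylor, 2007, Theorem 2.2.3) and Jensen's inequality give
$$E[F\mid S_1,\dots,S_n]\le S_*\sqrt p+\Big(e_\ell\sum_iS_i^3\Big)^{1/3},\qquad e_\ell=E(|g_1|-\ell)_+^3 .$$

The variable $F$ is an $S_*$-Lipschitz function of $(G_i)$. So its conditional variance is at most $S_*^2=o_P(n^{2/3})$. Therefore
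$$\max_vH(v)\le(1-1/\ell)^{-3}\big\{R_n^{1/3}+(e_\ell m_3)^{1/3}\big\}^3+o_P(1).$$
Letting $\ell\to\infty$ completes this step.

*Step 3: maximization over the angle.* By (12) and Step 2, uniformly in $\theta$,
$$\max_vb_n(u)=D_{R_n}(\theta)+o_P(1),\qquad D_r(\theta)=f(\cos\theta)+r\sin^3\theta .$$
For $0<\theta<\pi$ and $y=\cot\theta$,
$$D_r'(\theta)=-3\sin^3\theta\,\{(1-2\kappa)\beta y^2-ry+\kappa\beta\}.$$
So $D_r$ has at most two local maxima. One is $\theta=0$, with value $\beta$. The other exists when the quadratic has distinct real roots. It corresponds to the smaller root, which is (10).

At $r=r_*$, the second maximum has $\cos\theta=\kappa/(1-\kappa)$ and $\sin\theta=\sqrt{1-2\kappa}/(1-\kappa)$. Its value is
$$\beta\,\frac{\kappa^3+3\kappa^2(1-2\kappa)+(1+\kappa)(1-2\kappa)^2}{(1-\kappa)^3}=\beta .$$
For $0<\theta<\pi$, $D_r(\theta)$ is strictly increasing in $r$. Hence $\theta(r)$ is the unique global maximizer for each $r\ne r_*$, and $\Psi(r)=\max_\theta D_r(\theta)$. Uniqueness and compactness, on bounded sets of $r$ away from $r_*$, give the assertion about $\hat\theta$. ∎

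Under the assumptions of the theorem, $R_n$ can be read from the data. It equals $n^{-1}\max_id_i^3+o_P(1)$, where $d_i$ are the sample Mahalanobis distances. Indeed,
$$E\big[(|Y_i|-S_i\sqrt p)^4\mid S_i\big]\le CW_i^4,\qquad \sum_iW_i^4=o_P(n^{4/3}),$$
and $\Delta_1+\Delta_2=o_P(1)$.

**Corollary.** *Suppose that $S$ has tail index $\nu>3$.*

*(i) If $p\sim\lambda n^{2/3-2/\nu}$ with $\lambda>0$, and $0<\varepsilon<\arccos\{\kappa/(1-\kappa)\}$, then*
$$P(\hat\theta<\varepsilon)\to\exp\big(-c_0\lambda^{\nu/2}r_*^{-\nu/3}\big).$$

*(ii) $\hat\gamma\to\gamma$ in probability if and only if $p=o(n^{2/3-2/\nu})$.*

*(iii) $\hat\gamma\to\gamma$ in mean square if and only if*
$$p=\begin{cases}o(n^{1-6/\nu}),&\nu<12,\\ o\big(n^{1/2}(\log n)^{-1/6}\big),&\nu=12,\\ o(n^{2/3-2/\nu}),&\nu>12.\end{cases}$$
*In particular, mean square consistency is impossible when $\nu\le6$.*

**Proof.** (i) By (2), $P(R_n\le r)\to\exp(-c_0\lambda^{\nu/2}r^{-\nu/3})$. This limit law is continuous and $\theta(r)$ is nondecreasing, so Theorem 2 gives the claim.

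(ii) The stated condition gives $R_n\to0$ in probability. Along subsequences with $p\to\infty$, Theorem 2 applies. Along subsequences with bounded $p$, the law of large numbers suffices.

If the condition fails, then $p\ge p'=\lfloor\lambda n^{2/3-2/\nu}\rfloor$ along a subsequence, for some $\lambda>0$. The first $p'$ coordinates of $Y$ again follow (1), and discarding coordinates can only decrease $\hat\gamma$. By Theorem 2 and the limit law in (i), $\hat\gamma>\gamma+1$ with probability bounded away from zero.

(iii) By (ii), we may assume $p=o(n^{2/3-2/\nu})$, so that $q_n\to0$. For $\nu<12$, the claim then follows from Theorem 1.

For $\nu\ge12$ we have $\rho_n\to0$. By (5) with $\varepsilon=1/2$, the complement of $\mathcal E\cap\mathcal G$ contributes $O(\rho_n)$ to the risk. By Lemma 2, sufficiency follows once $E[\Delta^4;\mathcal E]\to0$.

- If $\nu>12$, then $EW_*^{12}\le Cn^{12/\nu}$, and Lemma 3(b) gives $E\Delta^4\le C(x^2+p^6n^{12/\nu-4})\to0$.
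- If $\nu=12$, then (6) gives $E[\Delta^4;\mathcal E]\le Cp^6n^{-3}\log n+o(1)$.

It remains to prove necessity when $\nu=12$. Let $J=\{s>0:n^{3/4}\le ps^2\le n^{7/8}\}$. By (2), $nP(S\in J)\to0$ and $E[S^{12};S\in J]\ge c\log n$ for some $c>0$.

Condition on $S_1=s\in J$ and take $u=Y_1/|Y_1|$. The other observations are independent of $u$, so they contribute $O_P(1)$ to each $\hat\mu_k(u)$. Also $|Y_1|$ has order $s\sqrt p$ in probability, so $|Y_1|^2/n\to0$ and $|Y_1|^3/n\to\infty$. These statements hold uniformly in $s\in J$.

Hence, with conditional probability at least $1/2$, no other $S_i$ lies in $J$ and $b_n(u)\ge c'p^{3/2}s^3/n$. Summing over the $n$ disjoint choices of the exceptional index gives $E(\hat\gamma-\gamma)^2\ge c''p^6n^{-3}\log n$. ∎

### 3.2 Examples

#### 3.2.1 The multivariate SN distribution

Here $S\equiv1$, $\kappa=0$, $r_*=\beta$ and $R_n=p^{3/2}/n$. Suppose that $p^3/n^2$ has a finite limit. If the limit is below $\gamma$, the direction is recovered. If it is above $\gamma$, the fitted projection is asymptotically uncorrelated with $\eta'X$. Among SMSN laws, only the SN loses all of its correlation at the jump.

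#### 3.2.2 The multivariate skew-t distribution

With our scaling, $S^2=(\nu-2)/\chi^2_\nu$ and $c_0=\{(\nu-2)/2\}^{\nu/2}/\Gamma(1+\nu/2)$. Thus
$$K_p=\frac{\Gamma(6-\nu/2)}{120}\Big(\frac{\nu-2}2\Big)^{\nu/2}EQ_p^{\nu/2}.$$
For $\nu=4$ we have $m_1=\sqrt\pi/2$, $m_3=\sqrt\pi$ and $\sigma^2=1-\delta^2/2$. It follows that
$$E(\hat\gamma-\gamma)^2\sim\frac{n\,EQ_p^2}{20},\qquad\beta=\frac{2\delta(3-\delta^2)}{(2-\delta^2)^{3/2}},\qquad\kappa=\frac{2-\delta^2}{6-2\delta^2}.$$
The critical dimension has order $n^{1/6}$. As $\delta\to1$, the threshold $r_*$ tends to $5/\sqrt2$, and the correlation just after the jump tends to $1/3$.

#### 3.2.3 The multivariate skew-slash distribution

Here $S=(1-2/\nu)^{1/2}U^{-1/\nu}$, with $U$ uniform on $(0,1)$. So (2) holds with $c_0=(1-2/\nu)^{\nu/2}$. For $\nu=5$ and fixed $p$, the risk grows like $\sqrt n$. The critical dimension has order $n^{4/15}$.

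## 4. The simulation experiment revisited

We compare Theorem 1 with Tables 1–4 of Arevalillo and Navarro (2018). No new simulation was run. Their shape vector is not reported, but for $\nu=4$ we have $1<\sigma^{-2}<2$. Whatever the shape vector,
$$\frac{p(p+2)}{20}<K_p<\frac{p^2+4p+7}{20}.$$
This gives the following comparison, with no fitted constants.

| $p$ | $n$ | Range of $K_p\,n$ | Reported errors, over the four tables |
|---|---|---|---|
| 2 | 100 | 40–95 | 47–62 |
| 2 | 500 | 200–475 | 222–387 |
| 10 | 100 | 600–735 | 364–526 |
| 10 | 500 | 3000–3675 | 2591–3316 |
| 18 | 100 | 1800–2015 | 904–1235 |
| 18 | 500 | 9000–10075 | 7841–8450 |

At $n=500$, every reported value lies in the predicted range or less than 14% below it. The largest discrepancies occur where $p\ge\sqrt n$, outside the regime $p=o(\sqrt n)$ of the theorem.

The comparison is only illustrative. The published values contain Monte Carlo error, and they come from a numerical algorithm that need not find the global maximum.

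## 5. Summary and concluding remarks

The growth of the simulated errors with $n$ is a real effect. In fixed dimension, a sample contains one dominant observation with probability of order $n^{1-\nu/2}$, and the squared error then has order $n^2$. Theorem 1 turns this into an exact risk formula, valid also in growing dimension. The Corollary determines, for every tail index $\nu>3$, the dimensions in which the index is consistent. Consistency in probability and in mean square have the same range exactly when $\nu>12$.

Theorem 2 shows that the direction fails abruptly, at a level that can be checked against the largest Mahalanobis distance. It does not describe the direction when $R_n\to\infty$, and our assumptions exclude mixing laws that change with $p$. These failures concern the ordinary sample index. Robust estimators of moment tensors, such as those of Oliveira, Rico and Thompson (2026), are natural candidates to replace it for heavy-tailed SMSN data.

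## References

Adler, R.J., Taylor, J.E. (2007). *Random Fields and Geometry*. Springer.

Albrecher, H., Teugels, J.L. (2007). Asymptotic analysis of a measure of variation. *Theory Probab. Math. Statist.* 74, 1–10.

Al-Ghattas, O., Chen, J., Sanz-Alonso, D. (2025). Sharp concentration of simple random tensors. arXiv:2502.16916.

Arevalillo, J.M., Navarro, H. (2015). A note on the direction maximizing skewness in multivariate skew-t vectors. *Statist. Probab. Lett.* 96, 328–332.

Arevalillo, J.M., Navarro, H. (2018). Maximal skewness projections for scale mixtures of skew-normal vectors. arXiv:1806.08144.

Azzalini, A., Capitanio, A. (1999). Statistical applications of the multivariate skew normal distribution. *J. R. Stat. Soc. B* 61, 579–602.

Baringhaus, L., Henze, N. (1991). Limit distributions for measures of multivariate skewness and kurtosis based on projections. *J. Multivariate Anal.* 38, 51–69.

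Branco, M.D., Dey, D.K. (2001). A general class of multivariate skew-elliptical distributions. *J. Multivariate Anal.* 79, 99–113.

Capitanio, A. (2012). On the canonical form of scale mixtures of skew-normal distributions. arXiv:1207.0797.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50, 265–289.

Guédon, O., Rudelson, M. (2007). $L_p$-moments of random vectors via majorizing measures. *Adv. Math.* 208, 798–823.

Kuchibhotla, A.K., Chakrabortty, A. (2022). Moving beyond sub-Gaussianity in high-dimensional statistics: applications in covariance estimation and linear regression. *Inf. Inference* 11, 1389–1456. arXiv:1804.02605.

Ledoux, M., Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Loperfido, N. (2010). Canonical transformations of skew-normal variates. *TEST* 19, 146–165.

Malkovich, J.F., Afifi, A.A. (1973). On tests for multivariate normality. *J. Amer. Statist. Assoc.* 68, 176–179.

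Oliveira, R.I., Rico, Z.F., Thompson, P. (2026). Robust dimension-free estimation of simple random tensors: optimal guarantees under heavy tails and adversarial contamination. arXiv:2609.00675.

Radojičić, U., Nordhausen, K., Virta, J. (2021). Large-sample properties of unsupervised estimation of the linear discriminant using projection pursuit. *Electron. J. Stat.* 15, doi:10.1214/21-EJS1956.

Särelä, J., Vigário, R. (2003). Overlearning in marginal distribution-based ICA: analysis and solutions. *J. Mach. Learn. Res.* 4, 1447–1469.
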